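# The Value of the Active Perception Game

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine the asymptotic value of the active perception game of He et al., in which a robot learns from realized entropy reductions how to correct its predictions of information gain. Known regret bounds for this game grow with the number of episodes, although a fixed scene with $e^H$ possible states holds only $H$ nats. We let the game run forever and compare the robot with the best of $K$ improvement functions. One episode may change the entropy by at most $\beta$. When $K$ and $H/(\beta\sqrt K)$ are large, the minimax regret under a uniform prior is $(1+o(1))\sqrt{6K/\pi}\,H$. For every prior, it is $\sqrt{3K}\,G$ up to $o(\sqrt K H)$, where $G$ is the largest expected product of the scene's surprisal with the absolute value of a standard Gaussian. We give explicit strategies for both players. If the posterior always factorizes over voxels and $\beta K\le H$, the value under a uniform prior falls to $\Theta(\sqrt{\beta KH})$.

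## I. INTRODUCTION

An exploring robot has to choose a path before it knows what the path will reveal. Its predictions of information gain are often wrong, but afterwards it can measure how much the entropy of its map fell. He, Tao, Spasojevic, Kumar and Chaudhari [1] turn this observation into a zero-sum game against Nature. Their robot learns an *improvement function* that corrects its predictions. After $T$ episodes, its active perception regret is bounded by $O(T^{3/4})$ plus a term that may be linear in $T$.

That analysis treats the gains as an arbitrary bounded sequence. They are in fact decrements of a single entropy, because the scene never changes. We therefore ask: **if Nature owns only $H$ nats and may play forever, how much regret can it force?**

The answer is much more than $H$. Entropy can rise as well as fall, so Nature can make the feedback noisy while giving almost nothing away. Behind this noise, it can keep offering information on a path that the robot fails to identify. The total amount of noise is finite, however, and it determines the value of the game.

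This paper makes three contributions:

- We give an algorithm in Section III whose regret is bounded independently of the horizon (Section IV-A).
- We prove a lower bound with the same leading term in Section IV-B. This identifies the value, including its constant and its dependence on the prior (Section IV-C).
- We show in Section IV-D that independent voxels make the regret sublinear in $H$. Section V evaluates the value in examples.

### A. Related Work

*1) Learning how to gather information:* Online algorithms have been used to choose among active learners [2] and acquisition functions [3]. Bandits with information rewards are studied in [4], where each arm is an inexhaustible i.i.d. source. These works and [1] do not determine the minimax regret for a fixed, exhaustible scene.

*2) Adversarial bandits:* The minimax regret for $K$ arms with rewards in $[0,1]$ has order $\sqrt{KT}$ [5], [6], and [7] proves the bound $\sqrt{2KT}+48K$. Closest to our upper bound is the second-order bound of Wei and Luo [8], stated for oblivious adversaries. For realized gains $I_t$, it reads
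$$O\Big(\sqrt{K\log T\;\mathbb E\textstyle\sum_t I_t^2}+K\beta\log T\Big).$$
Entropy decrements satisfy $\mathbb E\sum_t I_t^2\le H^2$, which suggests $H\sqrt{K\log T}$. Our bound has no horizon and has the optimal constant. The inverse-square weights in our algorithm come from [6]. The exponent $2/3$ in our lower bound also appears in algorithms for decoupled bandits [9].

*3) Games with incomplete information:* We use the splitting of beliefs from [10]. Mertens and Zamir [11] showed that the maximal variation of a bounded martingale is governed by the equation $DD''=-1$. De Meyer [12] related maximal variation to maximal covariance with a Gaussian, and Neyman [13] bounded the variation of posteriors by the prior entropy. We adapt the ideas of [11], [12] to the posterior entropy. It is a supermartingale, so the maximum of a Brownian motion replaces its endpoint.

## II. PROBLEM FORMULATION

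The scene $\xi$ is drawn once from a known prior $\rho$ on a finite set $\Xi$. Logarithms are natural, $H=\log|\Xi|>0$, and $h(\cdot)$ is Shannon entropy. The posterior before episode $t$ is $\rho_t$, and $h_t=h(\rho_t)$.

The robot has $K\ge2$ improvement functions. In each episode, each function turns Nature's erroneous gains into a proposed path. We call the $k$-th proposal *path $k$*. Nature can keep the proposals distinct even for the binned functions of [1]: it offers one viewpoint in each of $K$ bins, and the $k$-th function adds $\beta$ to bin $k$ only. We therefore state the game directly in terms of paths. Fix $\beta\ge1$.

**Definition 2.1 (Infinite-Horizon Game):** For episodes $t=1,2,\ldots$:

0) Knowing the past choices and observations, Nature privately selects for each path $k$ a kernel $Q_{t,k}(y\mid\omega)$, $\omega\in\Xi$, with finitely many outcomes. No possible outcome may change the posterior entropy by more than $\beta$.
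1) The robot selects a path $a_t$, possibly at random.
2) The robot receives $y_t\sim Q_{t,a_t}(\cdot\mid\xi)$ and the posterior $\rho_{t+1}$, and hence the true gain $I_t=h_t-h_{t+1}$.

Updating the posterior needs only the likelihood of the observed outcome, up to a constant factor. Predicting the gain needs the whole kernel, which the robot lacks.

Let $\mu_{t,k}\ge0$ be the conditional expectation of $I_t$ if path $k$ is selected. It is the mutual information between the scene and that path's observation, given the history. Define
$$J_k=\mathbb E\sum_{t\ge1}\mu_{t,k},\qquad J=\mathbb E\sum_{t\ge1}\mu_{t,a_t}\le H. \tag{1}$$
The inequality holds because the true gains telescope.

The *regret* is $R=\max_kJ_k-J$. As in [1], competitors are evaluated along the robot's own history. The *value* is
$$V(\rho)=\inf_{\text{robot}}\ \sup_{\text{Nature}}R .$$
Uniformly random selection gives $J_k\le KJ$, so $V(\rho)\le(K-1)H$.

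**Definition 2.2 (Gaussian-Weighted Entropy):** Let $Z=\log(1/\rho(\xi))$ be the surprisal of the scene and let $N$ be a standard Gaussian. With $q_Z$ and $q$ the quantile functions of $Z$ and $|N|$, set
$$G(\rho)=\int_0^1q_Z(u)\,q(u)\,du=\max_{\text{couplings}}\mathbb E\big[Z\,|N|\big]. \tag{2}$$

Replacing $q$ by $1$ gives Shannon entropy. In comparison, $G$ puts more weight on surprising scenes.

## III. ACTIVE PERCEPTION ALGORITHM

The robot measures how much noise Nature can still produce and sets its learning rate accordingly.

### A. Remaining Noise

For $s\in[0,1]$, let $D(s)=\int_{1-s}^1q(u)\,du$. If $\mathbb P(|N|>\ell)=s$ and $\varphi$ is the Gaussian density, then $D(s)=2\varphi(\ell)$ and $D'(s)=\ell$. Thus $D$ is increasing, concave and subadditive, and
$$D''=-1/D,\qquad D(1)=\sqrt{2/\pi},\qquad D(s)\le\sqrt s. \tag{3}$$
The last bound is the Cauchy–Schwarz inequality.

**Definition 3.1 (Layerings):** We use two families of functions $s_z(\pi)$, $z\in[0,L]$, of a distribution $\pi$ on $\Xi$.

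- The *coarse* layering has $L=H$ and $s_z(\pi)=h(\pi)/H$.
- The *fine* layering has $L=H+1$. With $S_z(\pi)=\sum_\omega\min\{\pi(\omega),e^{-z}\}$, it has $s_z=S_z$ for $z\le H$ and $s_z=\int_H^\infty S_u\,du$ for $z>H$.

In both cases, each $s_z$ is concave with values in $[0,1]$, and $\int_0^Ls_z(\pi)\,dz-h(\pi)$ does not depend on $\pi$. For the fine layering, this follows from $S_u\le e^{H-u}$ and $\int_0^\infty\min\{p,e^{-z}\}\,dz=p\log(1/p)+p$.

Write $s_{t,z}=s_z(\rho_t)$. The remaining noise and its tangent approximation after episode $t$ are
$$\Gamma_t=\int_0^LD(s_{t,z})\,dz,\qquad A_t=\Gamma_t+\int_0^LD'(s_{t,z})(s_{t+1,z}-s_{t,z})\,dz. \tag{4}$$
A layer that reaches zero stays there and contributes zero.

### B. Path Selection

Given a randomization level $\tau\in(0,1/5]$, set
$$c=\frac{\sqrt3}{(1-\tau)^2},\qquad B=\tau L+\frac{2\beta\sqrt K}{\tau^2},\qquad r_t=c(\Gamma_t+B)+\tau h_t .$$

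**Algorithm 1** Entropy-Paced Selection (EPS)

**Input** a layering and a randomization level $\tau$

Start from $w_{1,k}=1/K$. In each episode $t$:

1. Set $p_{t,k}=(1-\tau)w_{t,k}+\tau/K$.
2. Draw $a=a_t\sim p_t$ and observe $\rho_{t+1}$ and $I_t$.
3. Set $g=I_t/p_{t,a}$ if $p_{t,a}\le\tau^2/2$, and $g=0$ otherwise.
4. Set $\tilde r=c(A_t+B)+\tau h_{t+1}+w_{t,a}^{3/2}g$.
5. Set $x_k=\tilde r/\sqrt{w_{t,k}}-g\,\mathbb 1\{k=a\}$ for every $k$.
6. Set $w_{t+1,k}=x_k^{-2}/\sum_jx_j^{-2}$.

**Remark 3.1:** With the coarse layering, EPS takes $O(K)$ operations per episode. Its only feedback is the scalar true gain, as in [1].

## IV. ANALYSIS

### A. Regret of the Algorithm

Lemma 6.1 shows that every change of entropy uses up some of the remaining noise. Lemma 6.2 shows that this pays for the second-order cost of the weight update.

**Theorem 4.1:** Against every strategy of Nature, EPS satisfies
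$$R\le\max_kJ_k\le\sqrt{3K}\,\Gamma_1+8\tau\sqrt K\,L+\frac{2L+6K\beta}{\tau^2}. \tag{5}$$
The coarse layering has $\Gamma_1\le\sqrt{2/\pi}\,H$, and the fine layering has $\Gamma_1\le G(\rho)+3$.

See *Proof* in Appendix B.

**Remark 4.1:** Take $\tau=\min\{1/5,\,((L+K\beta)/(\sqrt KL))^{1/3}\}$. For all parameter values, this gives
$$V(\rho)\le\sqrt{3K}\,G(\rho)+O\big(K^{1/3}H+K^{2/3}\beta^{1/3}H^{2/3}+K\beta\big).$$

### B. Regret Forced by Nature

Nature's strategy has two parts. Lemma 6.3 builds weak observations that make the entropy fluctuate strongly. Lemma 6.4 hides one better path in these fluctuations. Except on a rare event, that path produces the same observations and posteriors as the others, at slightly different frequencies.

**Theorem 4.2:** For every $\eta\in(0,1]$ there is a constant $C$, depending only on $\eta$, such that for all $K,\beta,\Xi$ and $\rho$,
$$V(\rho)\ge\sqrt{3K}\Big(G(\rho)-\eta H-C^2-C(9+5C)HK^{-1/8}\Big)-H .$$

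*Proof:* Apply Lemma 6.4 to a sufficiently long script from Lemma 6.3. ∎

### C. Value of the Game

**Theorem 4.3 (Value of the Active Perception Game):** For every $\eta\in(0,1]$ there is $K_0$ with the following property. If $K\ge K_0$ and $H\ge K_0\beta\sqrt K$, then every prior satisfies
$$\Big|V(\rho)-\sqrt{3K}\,G(\rho)\Big|\le\eta\sqrt K\,H. \tag{6}$$

*Proof:* Use Theorem 4.1 with the fine layering and $\tau=\eta/32$, and Theorem 4.2 with $\eta/4$. In each bound, the error term proportional to $\eta$ is at most $\eta\sqrt KH/2$. The other error terms, divided by $\sqrt KH$, tend to zero as $K_0\to\infty$. ∎

**Remark 4.2:** The lower bound uses one mixture of $K$ strategies against all robots. Hence (6) also holds if Nature must announce its mixed strategy first.

### D. Value for Independent Voxels

The occupancy maps in [1] treat voxels as independent. Let $\Xi=\{0,1\}^d$, and let $V_{\rm ind}$ be the value when the prior and every possible posterior must be product distributions. Lemma 6.5 shows that Nature must then give away information in proportion to the noise it produces.

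**Theorem 4.4:** Suppose $\beta K\le H$. Every product prior has $V_{\rm ind}\le35\sqrt{\beta KH}$, and the uniform prior has $V_{\rm ind}\ge\sqrt{\beta KH}/60$.

See *Proof* in Appendix B.

## V. RESULTS

We work out three consequences. Limits are taken as $K\to\infty$ and $H/(\beta\sqrt K)\to\infty$.

### A. A Completely Unknown Scene

The uniform prior has $Z=H$, so
$$V=(1+o(1))\sqrt{6K/\pi}\;H\approx1.38\sqrt K\,H .$$
The coarse layering attains this value, and Theorem 4.1 shows that no prior is asymptotically worse. Starting from the same prior, Theorem 4.4 gives regret $o(H)$ if the voxels stay independent and $\beta K=o(H)$.

A condition relating $H$ to $\beta\sqrt K$ is necessary. Suppose $\beta\le H$. Nature can make one random path lower the entropy by exactly $\beta$, using fact (S2) of the Appendix. It leaves the other paths uninformative and stops once the informative path is used. Finding that path takes at least $(K+1)/2$ episodes on average, so $V\ge(K-1)\beta/2$. Together with Theorems 4.1 and 4.3, this gives
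$$V=\Theta(\sqrt KH+K\beta)$$
for all sufficiently large $K$, uniformly over $1\le\beta\le H$.

### B. A Prior Map That Is Probably Correct

Fix $\alpha\in(0,1)$. Suppose a stored map is correct with probability $1-\alpha$, and otherwise the scene is uniform over the remaining states. Then $h(\rho)=\alpha H+O(1)$ and $G(\rho)=D(\alpha)H+O(1)$, so
$$V(\rho)=(1+o(1))\sqrt{3K}\,\frac{D(\alpha)}{\alpha}\,h(\rho).$$
As $\alpha\to0$, we have $D(\alpha)/\alpha\sim\sqrt{2\log(1/\alpha)}$. Thus no bound of the form $O(\sqrt K\,h(\rho)+K\beta)$ holds for all priors.

### C. Mission Time

Suppose one unknown improvement function offers expected gain at least $\mu_0$ in every episode until the mission ends. A robot that knows this function finishes within $H/\mu_0$ episodes in expectation. Random selection guarantees $KH/\mu_0$. Since (5) bounds every $J_k$, EPS guarantees $(1+o(1))\sqrt{6K/\pi}\,H/\mu_0$.

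## VI. DISCUSSION

A fixed scene limits both the information Nature can offer and the noise in which it can hide that information. The second limit sets the value of the game. Independence between voxels, usually adopted to save computation, therefore also changes how hard the learning problem is.

Our results assume exact Bayesian updates and a finite family of competitors, whereas [1] fits a continuous family and uses approximate maps. The regret takes the maximum over competitors outside the expectation. Nature's strategy reacts to the robot's past choices and uses kernels that need not resemble a physical sensor. The exact value for small $K$ remains open.

## APPENDIX

### A. Lemmas

We write $\mathbb E_t$ for expectation given the history before episode $t$.

**Lemma 6.1:** We have $\mathbb E_t[A_t\mid a_t]\le\Gamma_t$. Moreover, for every outcome,
$$A_t\ge\Gamma_{t+1}+\frac{I_t^2}{2(\Gamma_{t+1}+B)}. \tag{7}$$

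*Proof:* The posterior is a martingale, each $s_z$ is concave, and $D'\ge0$. Jensen's inequality gives the first claim.

For (7), let $\lambda=|I_t|/(\Gamma_{t+1}+B)$, so that $\lambda\le\beta/B\le\tau^2/2$. Consider a layer that moves from $s$ to $s'=s+\Delta$, with $\Delta\ne0$. By Taylor's theorem and (3), some $u$ between $s$ and $s'$ satisfies
$$D(s)+D'(s)\Delta-D(s')=\frac{\Delta^2}{2D(u)}.$$
If $|\Delta|>\tau^2$, this is at least $\Delta^2/2\ge\lambda|\Delta|$. If $|\Delta|\le\tau^2$, subadditivity and (3) give $D(u)\le D(s')+\tau$. In both cases, and also when $\Delta=0$,
$$D(s)+D'(s)\Delta-D(s')\ge\lambda|\Delta|-\tfrac12\lambda^2\big(D(s')+\tau\big).$$
The increments $\Delta$ integrate over the layers to $-I_t$, and $\tau L\le B$. Hence
$$A_t-\Gamma_{t+1}\ge\lambda|I_t|-\tfrac12\lambda^2(\Gamma_{t+1}+B),$$
which is (7). ∎

**Lemma 6.2:** In every episode of EPS, $\mathbb E_t\tilde r\le r_t$, every $x_k$ is positive, and
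$$r_{t+1}/\sqrt{w_{t+1,k}}\le x_k .$$

*Proof:* Write $w=w_{t,a}$ and $p=p_{t,a}$. We have $w^{3/2}g=\kappa I_t$, where $\kappa$ is determined before the observation. Either $\kappa=0$, or $p\le\tau^2/2$ and
$$\kappa=w^{3/2}/p\le\sqrt p\,(1-\tau)^{-3/2}\le\tau .$$
Also,
$$\tilde r=c(A_t+B)+(\tau-\kappa)h_{t+1}+\kappa h_t .$$
Lemma 6.1 and $\mathbb E_t[h_{t+1}\mid a_t]\le h_t$ now give $\mathbb E_t\tilde r\le r_t$. They also give $\tilde r\ge c(\Gamma_{t+1}+B)$.

Let $u=g\sqrt w/\tilde r$. The AM–GM inequality gives $p\ge\sqrt{\tau w/K}$, so $|u|\le\beta\sqrt{K/\tau}/B\le\tau$. In particular, $x_a=(1-u)\tilde r/\sqrt w>0$. Define
$$F=\Big(\sum_jx_j^{-2}\Big)^{-1/2}=\tilde r\,\Big(1+w\big((1-u)^{-2}-1\big)\Big)^{-1/2}.$$
We use $(1+y)^{-1/2}\ge1-y/2$ and
$$(1-u)^{-2}-1=2u+\frac{(3-2u)u^2}{(1-u)^2}\le2u+\frac{3u^2}{(1-\tau)^2}.$$
Since $w|g|\le|I_t|/(1-\tau)$, these yield
$$F\ge\tilde r-w^{3/2}g-\frac{c^2I_t^2}{2\tilde r}\ge c\Big(A_t+B-\frac{I_t^2}{2(\Gamma_{t+1}+B)}\Big)+\tau h_{t+1}\ge r_{t+1}.$$
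The last step is (7). Finally, $x_k=F/\sqrt{w_{t+1,k}}$. ∎

The lower bound uses two facts about splitting beliefs.

**(S1)** If $\pi=\sum_y\alpha_y\pi^y$ is a finite convex combination, the kernel $Q(y\mid\omega)=\alpha_y\pi^y(\omega)/\pi(\omega)$ produces posterior $\pi^y$ with probability $\alpha_y$ [10].

**(S2)** If $0\le h'<h(\pi)$, then $\pi$ is a finite convex combination of distributions of entropy exactly $h'$. For each $\omega$, choose by continuity $\lambda_\omega\in(0,1]$ so that $(1-\lambda_\omega)\pi+\lambda_\omega\delta_\omega$ has entropy $h'$. Weights proportional to $\pi(\omega)/\lambda_\omega$ average these distributions to $\pi$.

**Definition 6.1 (Script):** An *$(n,C)$-script* is a finite sequence of finite-valued signals, jointly distributed with $\xi\sim\rho$. It consists of $n$ *coins* $\varepsilon_i\in\{\pm1\}$ and further signals called *announcements*. Let $\mathcal S_i$ be the signals before coin $i$, and let $\pi_i$ be the law of $\xi$ given $\mathcal S_i$. We require that $\varepsilon_i$ is fair given $\mathcal S_i$, and that
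$$v_i(\omega)=\mathbb E[\varepsilon_i\mid\mathcal S_i,\xi=\omega]\quad\text{satisfies}\quad|v_i(\omega)|\le\bar v:=C/\sqrt n .$$
Put $\sigma_i=\sum_\omega\pi_i(\omega)v_i(\omega)\log(1/\pi_i(\omega))$. The *variation* of the script is $\Sigma=n^{-1/2}\sum_i\mathbb E|\sigma_i|$.

**Lemma 6.3:** For every $\eta\in(0,1]$ there is $C$ such that, for arbitrarily large $n$, every prior has an $(n,C)$-script with
$$\Sigma\ge G(\rho)-\eta H-C^2 .$$

*Proof:* The coins form a random walk. The true scene is announced among decoys near the time when the walk peaks, and higher peaks are paired with more surprising scenes. We smooth both choices with the exponential and Laplace mechanisms of differential privacy [14].

*Step 1: Construction.* Let $n$ be a multiple of an integer $m$. Divide $n$ independent fair coins into $m$ equal blocks, and set
$$W_j=n^{-1/2}\sum_{i\le jn/m}\varepsilon_i,\qquad W^*=\max_{1\le j\le m}W_j .$$
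Given the coins, draw $\theta\in\{1,\ldots,m\}$ with probabilities proportional to $e^{mW_j}$. Let $\zeta$ be an independent variable with density $e^{-|z|}/2$, and let $F$ be the distribution function of $W^*+\zeta/m$. Then $U=F(W^*+\zeta/m)$ is uniform on $(0,1)$. Put $\nu=\lceil mU\rceil$.

Arrange the scenes along $(0,1)$ in order of increasing surprisal, giving $\omega$ an interval of length $\rho(\omega)$. Let $\rho^{(l)}$ be the law of the scene at a uniform point of the cell $((l-1)/m,l/m)$. Draw a table of entries $X_{l,j}\sim\rho^{(l)}$, $1\le l,j\le m$, independently of each other and of everything above. Set $\xi=X_{\nu,\theta}$. Since $\nu$ is uniform, $\xi\sim\rho$.

The script outputs the coins in order and announces column $j$ of the table after block $j$. The table is independent of the coins, so each coin is fair given the earlier signals.

*Step 2: The coins are weak.* Flipping one coin moves each $W_j$ by at most $2/\sqrt n$. The conditional probability of any value of $(\nu,\theta)$ therefore changes by a factor of at most $e^{6m/\sqrt n}$. By Bayes' rule,
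$$\big|\mathbb E[\varepsilon_i\mid\nu,\theta,\text{table, all other coins}]\big|\le\tanh(3m/\sqrt n)\le3m/\sqrt n. \tag{8}$$
The pair $(\mathcal S_i,\xi)$ is a function of these conditioning variables. So we have a script with $C=3m$.

*Step 3: The posterior surprisal.* If a variable $Y$ takes at most $M$ values, then
$$\mathbb E\Big|\log\frac{\mathbb P(\xi\mid\mathcal S,Y)}{\mathbb P(\xi\mid\mathcal S)}\Big|\le\log M+1. \tag{9}$$
Indeed, the mean of the logarithm is a conditional mutual information, so it is at most $\log M$. Its negative part has mean at most $1/e$, because $\log y\le y/e$.

Suppose coin $i$ lies in block $j$. Given $(\mathcal S_i,\nu,\theta)$, the scene is known if $\theta<j$ and has law $\rho^{(\nu)}$ otherwise. Define
$$\Delta_i=\log(1/\pi_i(\xi))-Z\,\mathbb 1\{\theta\ge j\}.$$
Apply (9) with $\mathcal S=\mathcal S_i$ and $Y=(\nu,\theta)$, and again with trivial $\mathcal S$ and $Y=\nu$. This gives $\mathbb E|\Delta_i|\le3\log m+2$.

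The variable $\Delta_i$ is a function of the conditioning variables in (8), so $|\mathbb E\varepsilon_i\Delta_i|\le3m(3\log m+2)/\sqrt n$. Also, $\mathbb E\sigma_i=\mathbb E[\varepsilon_i\log(1/\pi_i(\xi))]$. Summing over $i$ gives
$$\Sigma\ge\mathbb E[ZW_\theta]-3m(3\log m+2). \tag{10}$$

*Step 4: The Gaussian limit.* Let $\bar q_Z$ and $\bar q$ be the averages of $q_Z$ and $q$ over the $m$ cells. Given the coins, $\zeta$ and $\theta$, the mean of $Z$ is $\bar q_Z(U)\ge0$. Given the coins and $\zeta$, the mean of $W_\theta$ is at least $W^*-(\log m)/m$, because the law of $\theta$ has entropy at most $\log m$.

We have $W^*=F^{-1}(U)-\zeta/m$ and $\int\bar q_Zq=\int q_Z\bar q$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E[ZW_\theta]\ge G(\rho)-\|Z\|_2\Big(\|q-\bar q\|_2+\|q-F^{-1}\|_2+\frac{\sqrt2+\log m}{m}\Big).$$
Since $\mathbb P(Z>H+u)\le e^{-u}$, we have $\|Z\|_2\le H+\sqrt2$.

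The bracket does not depend on $\rho$. Its middle term is the quadratic Wasserstein distance between $|N|$ and $W^*+\zeta/m$. As $n\to\infty$, the central limit theorem and equality of second moments show that $(W_j)_j$ converges in this distance to Brownian motion sampled at times $j/m$. As $m\to\infty$, the sampled maximum converges in $L^2$ to the maximum on $[0,1]$, which has the law of $|N|$. The other two terms also vanish as $m\to\infty$.

So for some $m$ and all large multiples $n$ of $m$, the bracket is at most $\eta$. The claim follows from (10) and $3m(3\log m+2)+\sqrt2\le9m^2$. ∎

**Lemma 6.4:** Fix $C,K$ and $H$. For all sufficiently large $n$, every $(n,C)$-script for $\rho$ gives
$$V(\rho)\ge\sqrt{3K}\big(\Sigma-C(9+5C)HK^{-1/8}\big)-H .$$

*Proof:* Relabel the two sides of coin $i$ whenever $\sigma_i<0$. Then $0\le\sigma_i\le\bar vH$. Fairness gives $\sum_\omega\pi_i(\omega)v_i(\omega)=0$. For $|\lambda|\le1/\bar v$, direct expansion gives
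$$h\big(\pi_i(1+\lambda v_i)\big)=h(\pi_i)+\lambda\sigma_i-\mathrm{KL},\qquad0\le\mathrm{KL}\le\log(1+|\lambda|\bar v), \tag{11}$$
where KL is the divergence of $\pi_i(1+\lambda v_i)$ from $\pi_i$.

*Step 1: A reference strategy $P_0$.* All paths play the script and become uninformative when it ends. Coin $i$ takes one episode and has kernel $(1+\varepsilon v_i(\omega))/2$. Its posterior is $\pi_i(1+\varepsilon v_i)$. By (11), its true gain lies in $[-\varepsilon\sigma_i,-\varepsilon\sigma_i+\bar v]$, which is allowed for large $n$.

An announcement is spread over many episodes. Form a star with one leg for each possible value, joining the current posterior to the posterior given that value. Divide all legs into the same number of equal steps. From the center, enter a leg with the probability of its value. Along a leg, take symmetric random steps, and stop on reaching a tip.

Each step preserves the mean of the posterior, so (S1) realizes it. The walk stops almost surely, and its final tip has the law of the announcement. By uniform continuity of entropy, a fine enough division keeps every gain in $[-1,1]$.

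*Step 2: Strategies $P_1,\ldots,P_K$.* Strategy $P_k$ differs from $P_0$ only on path $k$ in coin episodes. Given a small bias $b=b_{i,k}\ge0$, this path outputs $\varepsilon\in\{\pm1\}$ with probability
$$(1-b\bar v)(1-b\varepsilon)\,\frac{1+\varepsilon v_i(\omega)}2 .$$
The extra factors do not depend on $\omega$, so the posterior is the same as under $P_0$.

The remaining probability is $b\bar v(1+\lambda v_i(\omega))\ge0$, where $\lambda=(1-b\bar v)/\bar v$. Call this outcome an *alarm*. By (11), its posterior has entropy at least $h(\pi_i)-\log2$. If that entropy exceeds $h(\pi_i)$, use (S1) and (S2) to refine the alarm into outcomes whose posteriors have entropy $h(\pi_i)$. After an alarm, all paths become uninformative.

Every alarm now has gain in $[0,\log2]$, so $P_k$ is allowed. The expected gain of path $k$ at coin $i$ is at least
$$(1-b\bar v)\sum_{\varepsilon=\pm1}\frac{1-b\varepsilon}{2}(-\varepsilon\sigma_i)=(1-b\bar v)\,b\,\sigma_i. \tag{12}$$

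*Step 3: The biases.* In the rest of this proof, $a_i$ is the path selected at coin $i$. Set
$$z_i=\Big(1-\frac{i-1}n\Big)^{1/3},\quad\gamma_i=\frac{\sqrt{3K/n}}{z_i},\quad\Lambda=K^{3/8},\quad\ell_{i,k}=\prod_{j<i:\,a_j=k}(1-b_{j,k}\varepsilon_j).$$
Call $k$ *active* at coin $i$ if $1/\Lambda\le\ell_{i,k}\le\Lambda$. Let $b_{i,k}=\gamma_i\ell_{i,k}^{-1/3}$ for active $k$, and $b_{i,k}=0$ otherwise. All biases are at most $\sqrt{3K}\Lambda^{1/3}n^{-1/6}$, which tends to zero. Comparing sums with integrals gives
$$\sum_{j<i}\gamma_j^2\le9K(1-z_i),\qquad\sum_{i\le n}\gamma_i\le\tfrac32\sqrt{3Kn}. \tag{13}$$

Fix any robot. On alarm-free histories before coin $i$, the density of $P_k$ with respect to $P_0$ is $\ell_{i,k}\prod_{j<i:\,a_j=k}(1-b_{j,k}\bar v)$. Write $J_k(P_k)$ for $J_k$ under $P_k$, and $\mathbb E_0$ for expectation under $P_0$. By (12),
$$\frac1K\sum_kJ_k(P_k)\ge\sum_i\gamma_i\,\mathbb E_0[\sigma_iY_i], \tag{14}$$
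where
$$Y_i=\frac1K\sum_{k\text{ active}}\ell_{i,k}^{2/3}(1-b_{i,k}\bar v)\prod_{j<i:\,a_j=k}(1-b_{j,k}\bar v).$$

*Step 4: No robot can push $Y_i$ much below $z_i$.* Here $o(1)$ refers to $n\to\infty$, uniformly over $i$, the script and the robot. Let $\bar Y_i=K^{-1}\sum_k\ell_{i,k}^{2/3}$, so that $\bar Y_i\ge Y_i$ and $\bar Y_1=1$.

Selecting an inactive path leaves $\bar Y$ unchanged. Selecting an active path at coin $j$ changes it by $K^{-1}\ell^{2/3}((1-b\varepsilon_j)^{2/3}-1)$. Under $P_0$, this change has conditional mean
$$-\frac{\ell^{2/3}b^2}{9K}\big(1+O(b^2)\big)=-\frac{\gamma_j^2}{9K}(1+o(1)),$$
whichever active path is selected. The centered change has absolute value at most $\ell^{2/3}b/K\le\gamma_j\Lambda^{1/3}/K$. By (13) and orthogonality of martingale increments,
$$\mathbb E_0(z_i-\bar Y_i)_+\le3\Lambda^{1/3}/\sqrt K+o(1).$$

Three terms contribute to $\mathbb E_0(\bar Y_i-Y_i)$:

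- Paths with $\ell_{i,k}<1/\Lambda$ contribute at most $\Lambda^{-2/3}$.
- Paths with $\ell_{i,k}>\Lambda$ contribute at most $\Lambda^{-1/3}$, because $\mathbb E_0\ell_{i,k}=1$.
- The factors $1-b\bar v$ contribute at most $\Lambda K^{-1}\bar v\sum_j\gamma_j+o(1)\le3C\Lambda/\sqrt K+o(1)$, because only one path is selected at each coin.

Hence $\mathbb E_0(z_i-Y_i)_+\le(6+3C)K^{-1/8}$ for large $n$.

Under $P_0$, the script has its original law whatever the robot does. Using $\gamma_iz_i=\sqrt{3K/n}$, $0\le\sigma_i\le\bar vH$ and (13), the right side of (14) is at least
$$\sqrt{3K}\Big(\Sigma-\tfrac32C(6+3C)HK^{-1/8}\Big).$$
Finally, $J\le H$ under every $P_k$ by (1). ∎

**Lemma 6.5:** If $\rho_t$ and all possible posteriors on path $k$ are product distributions on $\{0,1\}^d$, then
$$\mathbb E_t[I_t^2\mid a_t=k]\le2\beta\mu_{t,k}.$$

*Proof:* Let $h_{\rm b}$ be binary entropy and $\psi=e^{2h_{\rm b}}$. In terms of the log-odds $y$, the condition $\psi''\le0$ reads $y^2\le1+\cosh y$. This holds because $2-y^2/2+y^4/24>0$. So $\psi$ is concave.

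Let $T_j$ be the tangent to $\psi$ at the current occupancy probability of voxel $j$. If that voxel is already known, take $T_j=1$. For any possible posterior $\pi$, with marginals $\pi_j$,
$$e^{2h(\pi)}=\prod_j\psi(\pi_j)\le\prod_jT_j(\pi_j)=\sum_\omega\pi(\omega)\prod_jT_j(\omega_j).$$
The last expression is linear in $\pi$ and equals $e^{2h_t}$ at $\pi=\rho_t$. Thus $\mathbb E_t[e^{-2I_t}\mid a_t=k]\le1$.

For $y\le2\beta$, we have $e^{-y}-1+y\ge y^2/(2+2\beta)$. Taking expectations at $y=2I_t$ gives $\mathbb E_t[I_t^2\mid a_t=k]\le(1+\beta)\mu_{t,k}\le2\beta\mu_{t,k}$. ∎

### B. Proof of Theorems

*Proof of Theorem 4.1:* Let $\Psi_{t,k}=r_t/\sqrt{w_{t,k}}\ge0$. By Lemma 6.2,
$$\mathbb E_t\Psi_{t+1,k}\le\mathbb E_tx_k\le\Psi_{t,k}-\mu_{t,k}\,\mathbb 1\{p_{t,k}\le\tau^2/2\}.$$
So episodes with $p_{t,k}\le\tau^2/2$ contribute at most $\Psi_{1,k}=\sqrt K\,r_1$ to $J_k$. In the other episodes, $\mu_{t,k}\le2\tau^{-2}\sum_jp_{t,j}\mu_{t,j}$. By (1), they contribute at most $2H/\tau^2$. Therefore
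$$J_k\le\sqrt K\big(c\Gamma_1+c\tau L+\tau h_1\big)+\frac{2cK\beta+2H}{\tau^2}.$$
Now use $c\le\sqrt3(1+3\tau)$, $c\le2.71$, $\Gamma_1\le0.8L$ and $h_1\le H\le L$ to obtain (5).

The bound for the coarse layering follows from (3). For the fine layering, let $X$ be a unit exponential variable independent of $Z$. Then $S_z(\rho)=\mathbb P(Z+X>z)$. By Fubini's theorem,
$$\int_0^\infty D(S_z(\rho))\,dz=\int_0^1q_{Z+X}(u)\,q(u)\,du .$$
This equals $\mathbb E[(Z+X)|N|]$ for a suitable coupling. By (2) and the Cauchy–Schwarz inequality, it is at most $G(\rho)+\sqrt2$. The layers with $z>H$ add at most $D(1)$, so $\Gamma_1\le G(\rho)+3$. ∎

*Proof of Theorem 4.4:* For the upper bound, we use the fixed-rate weights of [6]. Let $\tau=\frac14\sqrt{\beta K/H}\le\frac14$ and $r=2\beta\sqrt K/\tau$. For $S\in\mathbb R^K$, define
$$\Phi(S)=\min_{\lambda>\max_kS_k}\Big(\lambda+\sum_k\frac{r^2}{\lambda-S_k}\Big).$$
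Then $\Phi(S)\ge\max_kS_k$ and $\Phi(0)=4\beta K/\tau$. At the minimizer, the weights $w_k=r^2/(\lambda-S_k)^2$ sum to one.

Starting from $S=0$, the robot draws $a$ from $p=(1-\tau)w+\tau/K$ and adds $g=I_t/p_a$ to $S_a$. Since $p_a\ge\sqrt{\tau w_a/K}$, we have $|g|\le(\lambda-S_a)/2$. Keeping $\lambda$ fixed shows that $\Phi$ increases by at most $w_ag+2w_a^{3/2}g^2/r$. By Lemma 6.5, the conditional mean of this bound is at most
$$\sum_k\Big(w_k+4\tau\sqrt{w_k/K}\Big)\mu_{t,k}\le\sum_k\Big((1+4\tau)p_k+\frac{2\tau}K\Big)\mu_{t,k}.$$
Here we used $2\sqrt{w_k/K}\le w_k+1/K$ and $(1+2\tau)/(1-\tau)\le1+4\tau$.

Truncate the sums in (1) at any finite horizon. At that horizon $\mathbb ES_k=J_k$, so
$$\max_kJ_k\le4\beta K/\tau+(1+4\tau)J+2\tau\max_kJ_k .$$
It follows that $R\le8\beta K/\tau+12\tau H=35\sqrt{\beta KH}$. Monotone convergence removes the truncation.

For the lower bound, we use the following result from [5, Theorem 5.1 and its proof]. If $T\ge K\ge2$, then for every policy there is a Bernoulli $K$-armed bandit whose best arm has expected total reward at least $\sqrt{KT}/20$ above that of the policy.

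Take $T=\lfloor H/\beta\rfloor\ge K$. In each of the first $T$ episodes, path $k$ reveals the next $\lfloor\beta/\log2\rfloor$ unseen voxels with the success probability of arm $k$, and otherwise reveals nothing. There are enough voxels, all posteriors are products, and the revealed values carry no information about the arms. Each success yields the same gain, between $\beta/2$ and $\beta$. Since $T\ge H/(2\beta)$,
$$V_{\rm ind}\ge\frac\beta2\cdot\frac{\sqrt{KT}}{20}\ge\frac{\sqrt{\beta KH}}{60}.\qquad∎$$
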